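# A short proof of local optimality for DiscoMads under lower semicontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The DiscoMads algorithm of Audet, Batailly and Kojtych minimizes a blackbox while learning a constraint that keeps the solution away from discontinuities. Its main convergence theorem asserts that, under piecewise continuity assumptions, a refined point locally minimizes the true constraint violation. A one-dimensional example shows that this is false as printed. The present work gives a short proof of the sharp version. Under the same assumptions, almost surely, a refined point of the centers of the revealing poll is a local minimizer if and only if the violation is lower semicontinuous at that point. In either case, the violation along the refining subsequence tends to its local infimum. The proof consists of one sampling lemma and a one-sided comparison with the cache, which follows from the progressive barrier rule.

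**Keywords:** blackbox optimization, discontinuous functions, progressive barrier, revealing poll

## 1 Introduction

### Motivation

A jump in the output of a simulation often signals an unsafe design. DiscoMads [1] locates such jumps during the optimization and penalizes the points around them. The algorithm never sees the true constraint violation $\hat h$, which depends on all the jumps. At iteration $k$ it sees a function $h^k$ that depends on the jumps found so far. The main theoretical result of [1], Theorem 4.14, states that refined points are nevertheless local minimizers of $\hat h$.

The purpose of this work is to prove that result more simply. Its printed statement lacks a hypothesis, namely lower semicontinuity at the refined point. Every function is lower semicontinuous at its local minimizers, so adding this hypothesis excludes only cases in which the conclusion is false.

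### Literature review

DiscoMads builds on Mesh Adaptive Direct Search (Mads) [5] and on the progressive barrier [4]. The proof in [1], which is the only one known to us, has three stages. First, the random trial points are shown to be dense around a refined point (Lemma 4.12). Second, a three-case analysis supported by two auxiliary properties shows that $h^k$ converges pointwise to $\hat h$ on a ball (Lemma 4.13). Third, an argument by contradiction compares two nested subsequences lying in pieces of continuity of $\hat h$.

Direct search on a fixed discontinuous function was studied by Vicente and Custódio [9]. Audet, Bouchet and Bourdin [3] used the revealing poll and lower semicontinuity to repair one result of that study. They later introduced a covering step and proved that density of the trial points, piecewise continuity and lower semicontinuity imply local optimality [2, Proposition 2 and Theorem 1]. They credit Kojtych with having also foreseen this result. Theirs is the closest argument to the one below. It concerns a single function whose values decrease along the iterates, whereas in DiscoMads the function changes and $h^k(x^k)$ may increase.

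Several ideas below are borrowed. The passage from density to optimality, and the formulation with a local infimum, follow [2]. The volume estimate and the approximation of a revealing pair by trial points come from [1]. The geometric bound on repeated misses is classical in random search [8]. No convergence result from these works is assumed.

### Modeling

Let $X\subseteq\mathbb R^n$. The objective $f=c_0$ and the constraints $c_1,\dots,c_m$ are real-valued functions on $X$. The open Euclidean ball of center $x$ and radius $r$ is written $B_r(x)$. Fix $J\subseteq\{0,\dots,m\}$, a rate $\tau>0$, and radii $r_{\rm d}\ge 0$ and $r_{\rm e}>0$. A pair $(y,z)$ of points of $X$ is *revealing* if

$$\|y-z\|<r_{\rm d}\quad\text{and}\quad |c_j(y)-c_j(z)|>\tau\|y-z\|\ \text{ for some } j\in J. \tag{1.1}$$

The unsafe region $D$ is the set of points that belong to a revealing pair. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, define on $X$

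$$d(x)=\max\Big(0,\,1-\frac{\operatorname{dist}(x,D)}{r_{\rm e}}\Big),\qquad h=\sum_{j=1}^m\max(c_j,0)^2,\qquad \hat h=h+d^2. \tag{1.2}$$

The function $d$ is continuous. The problem addressed in [1] is to minimize $f$ subject to $\hat h=0$.

The simplification comes from comparing the iterate with a *fixed point of the cache*. Since $h^k\le\hat h$, the error made by $h^k$ at that point has the favorable sign and needs no estimate. Only the error at the iterates remains. This removes the convergence of $h^k$ on a ball, the three cases and the auxiliary subsequences of iterates.

Section 2 recalls the rules of the algorithm, section 3 contains the proof, and section 4 gives two examples that delimit the statement. Section 5 discusses its scope.

## 2 The DiscoMads algorithm

Only the features of [1, Figure 2] that enter the proof are described.

### 2.1 Approximation of the unsafe region

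The cache $V^k$ is the set of points of $X$ evaluated before iteration $k$. It increases with $k$, and $V=\bigcup_k V^k$. Let $D^k$ be the set of points that belong to a revealing pair with both members in $V^k$. The functions $d^k$ and $h^k=h+(d^k)^2$ are defined as in (1.2), with $D^k$ in place of $D$. Since $D^k\subseteq D^{k+1}\subseteq D$,

$$0\le d^k\le d\qquad\text{and}\qquad 0\le h^k\le h^{k+1}\le\hat h. \tag{2.1}$$

### 2.2 Iterations

Iteration $k$ performs an optional search, a revealing poll and a classical poll, in this order, on a mesh of size $\delta^k>0$. It may stop early after a success or a revelation. The progressive barrier selects from $V^k$ a feasible incumbent, with $h^k=0$, and an infeasible incumbent $x_I^k$, with $h^k>0$, when they exist. Given $r_{\rm m}>r_{\rm e}+r_{\rm d}$ and an integer $n_{\rm rnd}\ge1$, the following rules apply.

* **(R1) Center.** The iterate $x^k$ is the feasible incumbent if $h^k$ vanishes somewhere on $V^k$. Otherwise $x^k=x_I^k$.
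* **(R2) Revealing poll.** When this step is reached, $n_{\rm rnd}$ points are drawn uniformly in $B_{r_{\rm m}}(x^k)$, independently of each other and of all preceding steps. They are rounded to the mesh, which moves each by at most $\sqrt n\,\delta^k$. At least one rounded point is evaluated, and it enters the cache if it lies in $X$.
* **(R3) Failure.** An iteration is *unsuccessful* only if both polls have been completed and, when $x_I^k$ exists, no cache point $v$ satisfies $0<h^k(v)<h^k(x_I^k)$.

Rules (R1) and (R2) are those of [1, subsection 3.4]. Rule (R3) comes from the classification of iterations in [4], which [1, Figure 2] adopts: a point $v$ of this kind makes the iteration dominating or improving. See [6, Algorithm 1] for a compact statement. The informal summary in [1, subsection 2.2] prints $f$ for $h$ in this test.

## 3 Convergence analysis

### 3.1 Preliminaries

The two definitions and the assumption below correspond to Definitions 4.3 and 4.9 and Assumption 4.4 of [1]. As in the proofs of [1], the pieces are subsets of the domain and $x^k$ is the center of the revealing poll.

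**Definition 3.1** (Piecewise continuity). *A function $g$ is* piecewise continuous *on $A\subseteq X$ if $A$ contains finitely many disjoint open subsets of $\mathbb R^n$, called pieces, such that $g$ is continuous on each piece and every $y\in A$ lies in the closure of a piece $A_y$ for which the restriction of $g$ to $A_y\cup\{y\}$ is continuous. It is piecewise continuous* near $x$ *if this holds with $A=X\cap B_\rho(x)$ for some $\rho>0$.*

The radius $\rho$ may always be decreased, by intersecting the pieces with the smaller ball.

**Definition 3.2** (Refining subsequence). *A convergent subsequence $\{x^k\}_{k\in K}$ is* refining *if every iteration $k\in K$ is unsuccessful and $\lim_{k\in K}\delta^k=0$. Its limit is a* refined point.

**Assumption 3.3.** Each of $c_0,\dots,c_m$ is piecewise continuous on $X$.

The other two assumptions of [1], a finite starting value and bounded trial points, ensure that refining subsequences exist. They are not needed to study a given one.

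**Property 3.4** (Comparison with the cache). *If iteration $k$ is unsuccessful, then $h^k(x^k)\le\hat h(v)$ for every $v\in V^k$.*

*Proof.* This is clear if $h^k(x^k)=0$. Otherwise, by (R1), $h^k>0$ on $V^k$ and $x^k=x_I^k$. Then (R3) and (2.1) give $h^k(x^k)\le h^k(v)\le\hat h(v)$. ∎

### 3.2 Analysis of refined points

Both $K$ and $\hat x$ depend on the random draws, and conditioning on the failure of an iteration may bias its draw, as is also observed in [7]. The next proof therefore fixes a target ball first.

**Lemma 3.5.** *Almost surely, the following holds for every refined point $\hat x$. If $g$ is piecewise continuous on $A\subseteq X$ and $y\in A\cap B_{r_{\rm m}}(\hat x)$, then there are points $y_i\in V$ with $y_i\to y$ and $g(y_i)\to g(y)$.*

*Proof.* Fix a ball $B_{2\epsilon}(q)\subseteq X$ with $q\in\mathbb Q^n$ and $\epsilon>0$ rational. Call iteration $k$ an *attempt* if it reaches the revealing poll with $B_\epsilon(q)\subseteq B_{r_{\rm m}}(x^k)$ and $\sqrt n\,\delta^k<\epsilon$. This is decided before the draw. Given the past, an attempt draws all its points in $B_\epsilon(q)$ with probability $p=(\epsilon/r_{\rm m})^{n\,n_{\rm rnd}}>0$, and then $V$ meets $B_{2\epsilon}(q)$ by (R2). The probability that at least $\ell$ attempts occur and $V$ misses $B_{2\epsilon}(q)$ is thus at most $(1-p)^\ell$. There are countably many such balls, so almost surely $V$ meets every one that has infinitely many attempts.

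Consider a run with this property, a refining subsequence $\{x^k\}_{k\in K}$ with limit $\hat x$, and an integer $i\ge1$. The open set $A_y\cap B_{1/i}(y)\cap B_{r_{\rm m}}(\hat x)$ is nonempty, so it contains one of the balls $B_{2\epsilon}(q)$. Every large $k\in K$ is an attempt for this ball, because $\|q-\hat x\|\le r_{\rm m}-2\epsilon$, $x^k\to\hat x$ and $\delta^k\to0$. Hence the ball contains a point $y_i\in V$. These points lie in $A_y$ and tend to $y$, so $g(y_i)\to g(y)$. ∎

**Theorem 3.6.** *Under Assumption 3.3, the following holds almost surely. Let $\{x^k\}_{k\in K}$ be any refining subsequence with a limit $\hat x\in X$ near which $\hat h$ is piecewise continuous, say on $N=X\cap B_\rho(\hat x)$ with $0<\rho\le r_{\rm m}$. Then:*

*(i) $\displaystyle\lim_{k\in K}\hat h(x^k)=\inf_N\hat h$.*

*(ii) The point $\hat x$ is a local minimizer of $\hat h$ on $X$ if and only if $h$ is lower semicontinuous at $\hat x$. In that case $\hat x$ minimizes $\hat h$ on all of $N$.*

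*Proof.* Consider a run for which the conclusion of Lemma 3.5 holds. All limits in $k$ are taken along $K$.

Let $y\in D\cap B_{r_{\rm e}}(\hat x)$, and choose $z$ and $j$ as in (1.1). Both $y$ and $z$ lie in $B_{r_{\rm m}}(\hat x)$, since $r_{\rm e}+r_{\rm d}<r_{\rm m}$. Approximate them by $y_i,z_i\in V$ using Lemma 3.5 with $g=c_j$. The inequalities (1.1) are strict, so $(y_i,z_i)$ is revealing for large $i$. For each such $i$, the point $y_i$ belongs to $D^k$ for all large $k$, and therefore

$$\liminf_k d^k(x^k)\ge 1-\frac{\|\hat x-y_i\|}{r_{\rm e}}.$$

Letting $i\to\infty$ and taking the supremum over $y$ gives $\liminf_k d^k(x^k)\ge d(\hat x)$. This also holds if there is no such $y$, since then $d(\hat x)=0$. As $d^k(x^k)\le d(x^k)\to d(\hat x)$, it follows that

$$\hat h(x^k)-h^k(x^k)=d(x^k)^2-d^k(x^k)^2\longrightarrow0. \tag{3.1}$$

Every $v\in V$ belongs to $V^k$ for large $k$. Applying in turn (3.1), Property 3.4, and Lemma 3.5 with $g=\hat h$ and $A=N$, gives

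$$\limsup_k\hat h(x^k)=\limsup_k h^k(x^k)\le\inf_V\hat h\le\inf_N\hat h. \tag{3.2}$$

Since $x^k\in N$ for large $k$, this proves (i).

Because $d$ is continuous, $h$ is lower semicontinuous at $\hat x$ exactly when $\hat h$ is. In that case (i) gives $\hat h(\hat x)\le\inf_N\hat h$. Conversely, $\hat h$ is lower semicontinuous at each of its local minimizers. This proves (ii). ∎

Lower semicontinuity is automatic when $\hat x$ satisfies the constraints $c_1,\dots,c_m\le0$, because then $h(\hat x)=0\le h$. It is also automatic when $J\supseteq\{1,\dots,m\}$, $r_{\rm d}>0$ and $\hat x\notin D$, because then every constraint is continuous at $\hat x$. In these situations Theorem 4.14 of [1] holds almost surely with no added hypothesis.

## 4 Analytical examples

Both examples use $n=m=1$, $f=0$, $J=\{0\}$, $r_{\rm d}=r_{\rm e}=\tau=1$ and $r_{\rm m}=3$. Thus $D=\emptyset$ and $h^k=\hat h=h$. Since $f$ is constant, the infeasible incumbent is an infeasible cache point with the least value of $h$.

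The classical poll evaluates the two points at distance $\Delta^k$ from each incumbent. The parameter $\Delta^k$ starts at $1$, is halved after an unsuccessful iteration and is otherwise unchanged. The mesh is $x^k+\delta^k\mathbb Z$ with $\delta^k=(\Delta^k)^2$. In both examples the starting values are finite, the trial points are bounded, and $c_1$ and $\hat h$ are piecewise continuous on $X$. All the assumptions of [1] are therefore met.

### 4.1 Failure without lower semicontinuity

Take $X=[-1,1]$, $x^0=1$, no search step, and

$$c_1(x)=\begin{cases}3&\text{if }x\le0,\\ 1+x&\text{if }x>0.\end{cases}$$

The pieces are $(-1,0)$ and $(0,1)$. An iteration that is not unsuccessful strictly decreases $h(x^k)$ and keeps the same mesh, which has finitely many points in $X$. Hence infinitely many iterations are unsuccessful, $\delta^k\to0$, and a refining subsequence exists by compactness.

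By Theorem 3.6(i) with $N=X$, almost surely $\hat h(x^k)\to1$ along this subsequence, which forces $\hat x=0$. However, $\hat h(0)=9$ and $\hat h\le4$ on $(0,1]$. The conclusion of [1, Theorem 4.14] therefore fails with probability one.

The proof in [1] breaks down where it treats trial points in the piece attached to $\hat x$ as a refining subsequence. Here that piece is $(-1,0)$, and it contains no incumbent.

### 4.2 Failure away from the revealing poll

When both incumbents exist, (R1) places the revealing poll at the feasible one. Theorem 3.6 does not extend to limits of the other incumbent, even for continuous functions.

Take $X=[-1,1]\cup[9,10]$ and $x^0=0$. Let $c_1=0$ on $[9,10]$, $c_1(0)=2$, and

$$c_1(x)=2+|x|\cos(2\pi\log_2|x|)\qquad\text{for }0<|x|\le1.$$

Suppose that the search evaluates the feasible point $9$ and ends iteration $0$, and is empty afterwards. The revealing poll is then centered in $[9,10]$ and never reaches $[-1,1]$. The classical poll around $0$ evaluates only the points $\pm2^{-i}$, where $c_1>2$. All later iterations are thus unsuccessful, with $x_I^k=0$. Yet $0$ is not a local minimizer of $\hat h$, since $0<c_1(2^{-i-1/2})<2$ for all $i\ge0$.

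The only obstruction is the absence of a revealing poll near $0$. If (R1) is relaxed so that the center $x^k$ may be either incumbent, the equivalence in Theorem 3.6(ii) remains valid. Indeed, Lemma 3.5 and (3.1) do not use (R1). Suppose that $h$ is lower semicontinuous at $\hat x$ and that $\hat h(\hat x)>0$, the case $\hat h(\hat x)=0$ being trivial. Then either $h(\hat x)>0$, or the proof of (3.1) provides a point of some $D^{k_0}$ in $B_{r_{\rm e}}(\hat x)$. In both cases, after decreasing $\rho$, one has $h^k>0$ on $N$ for all large $k$. For such $k\in K$, rule (R3) gives the inequality of Property 3.4 on $V^k\cap N$. Hence (3.2) holds with $V\cap N$ in place of $V$, and the proof ends as before.

## 5 Discussion

The local optimality of DiscoMads rests on three facts. At an unsuccessful iteration, the learned violation of the iterate is at most the true violation of any cache point. Almost surely, the cache approximates every point near a refined point from within its piece of continuity. Finally, the strict inequalities defining a revealing pair survive this approximation.

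The argument covers all refined points of a run at once. It is remarked in [2, subsection 4.1] that the random revealing poll may fail to give density when there are several refined points. The proof of Lemma 3.5 shows that, in the interior of $X$, such a failure has probability zero.

Two limits should be kept in mind. Like the original theorem, Theorem 3.6 concerns the constraint violation and makes no claim about $f$. It also relies on (R3), which tests the whole cache, so a variant of the progressive barrier that tests only the points of the current iteration is not covered.
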